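# On the worst-case complexity of the relaxed greedy deterministic row and column methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed greedy deterministic row (RGDR) and column (RGDC) methods of Wu, Cui and Zuo work on all indices whose loss is at least $\theta$ times the largest loss plus $1-\theta$ times the mean loss. We ask how the worst-case number of iterations depends on $\theta$, and find that the answer changes qualitatively with the condition number. For matrices with $n$ columns and condition number at most $\chi$, where $1<\chi<1+1/\sqrt2$, the number of RGDC iterations per digit has the exact order $(1+\theta n)\ln\big(2+n/(1+\theta n)\big)$. In particular, it is logarithmic in $n$ at $\theta=0$. For $\chi>1+\sqrt2$ the exact order is $n\chi^2$, even if $\theta$ is chosen anew at every step. On tall matrices, RGDR can need a number of iterations proportional to $n$ for every $\chi>1$ and every choice of parameters.

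## 1. Introduction

This paper concerns row and column iterations for
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1.1}$$
where $A$ has full column rank and no zero row. An inconsistent system is understood in the least-squares sense.

The randomized Kaczmarz [11] and coordinate descent [10] methods use one row or column per step. Bai and Wu [2] restricted the choice to indices whose loss reaches a threshold between the mean loss and the largest loss. A relaxation parameter $\theta\in[0,1]$ locating this threshold was added in [3, 19]; see also [9]. Chen and Huang [5, 6] used all the admissible indices at once, with $\theta=1/2$, in their fast deterministic block Kaczmarz (FDBK) and fast block coordinate descent (FBCD) methods. Wu, Cui and Zuo [16] introduced RGDR and RGDC for general $\theta$ and left the best choice of $\theta$ open. Tan et al. [14] later combined an unweighted mean threshold with momentum. Without momentum, and for columns of equal norm, their method is RGDC with $\theta=0$.

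The convergence estimates in [5, 6, 14, 16] depend on the block that happens to be selected. Since this block may be a singleton, they guarantee in advance only $O(n\chi^2)$ iterations per digit when the condition number is at most $\chi$. The refined analysis of the single-row method by Su et al. [12] gives the same order. The explicit dependence on $\theta$ in such estimates favors $\theta=1$ (see [17]), whereas the iteration counts reported in [16] increase with $\theta$. Tight worst-case results exist for cyclic orderings [13, 18], but we know of none for the relaxed greedy blocks.

It is therefore natural to ask whether any relaxation parameter makes these blocks provably better than a single index. For RGDC we show that $\theta=0$ replaces the factor $n$ by $\ln n$ when $\chi<1+1/\sqrt2$, and we find the exact order for every $\theta$ in that range. When $\chi>1+\sqrt2$, no choice of parameters gains more than a constant factor. The upper bound rests on an inequality over many consecutive steps. It also applies to ill-conditioned matrices, and to RGDR, under a restricted isometry condition.

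Section 2 puts the two methods in a common form and recalls the known estimate. Section 3 proves the upper and lower bounds. Section 4 contains two examples, and Section 5 concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\operatorname{cond}(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$. The range of $H$ is $\mathcal R(H)$. For an index set $S$, $H_S$ is the corresponding principal submatrix and $r_S$ the corresponding subvector. The vector of ones is $\mathbf 1$, and $\varrho=\sigma_{\min}^2(A)/\|A\|_F^2$. All statements refer to exact arithmetic.

## 2. The relaxed greedy deterministic row and column methods

For RGDR we assume that (1.1) is consistent and put
$$H=AA^T,\quad N=m,\quad r^{(k)}=b-Ax^{(k)},\quad E_k=\|x^{(k)}-A^\dagger b\|^2 .$$
For RGDC we put
$$H=A^TA,\quad N=n,\quad r^{(k)}=A^T(b-Ax^{(k)}),\quad E_k=\|Ax^{(k)}-AA^\dagger b\|^2 .$$
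In both cases $r^{(k)}\in\mathcal R(H)$ and $E_k=(r^{(k)})^TH^\dagger r^{(k)}$. The losses and their weighted mean are
$$\psi_i^{(k)}=(r_i^{(k)})^2/H_{ii},\qquad \mu_k^2=\|r^{(k)}\|^2/\operatorname{tr}H .$$

**The RGDR and RGDC methods** [16]. *At step $k$, given $\theta_k\in[0,1]$, select*
$$U_k=\Big\{i\in[N]:\ \psi_i^{(k)}\ge\theta_k\max_j\psi_j^{(k)}+(1-\theta_k)\mu_k^2\Big\}. \tag{2.1}$$
*Let $\eta^{(k)}$ equal $r^{(k)}$ on $U_k$ and zero elsewhere, and let $\alpha_k=\|\eta^{(k)}\|^2/(\eta^{(k)})^TH\eta^{(k)}$. RGDR adds $\alpha_kA^T\eta^{(k)}$ to $x^{(k)}$, and RGDC adds $\alpha_k\eta^{(k)}$.*

We write RGDR($\theta$) and RGDC($\theta$) when $\theta_k\equiv\theta$, which is the setting of [16]. If $r^{(k)}=0$, the iteration stops and all later errors are zero. Both methods satisfy
$$r^{(k+1)}=r^{(k)}-\alpha_kH\eta^{(k)},\qquad r^{(k+1)}\perp\eta^{(k)},\qquad \Delta_k:=E_k-E_{k+1}=\alpha_k\|\eta^{(k)}\|^2. \tag{2.2}$$

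Conversely, every positive semidefinite $H$ with positive diagonal, together with any $r^{(0)}\in\mathcal R(H)$, arises from RGDR through a full-rank factorization $H=AA^T$. If $H$ is positive definite, then $A=H^{1/2}$ serves for both methods.

**Theorem 2.1** ([16, Theorems 3.1 and 3.2]). *With $\tau_k=1-\theta+\theta\operatorname{tr}H\big/\sum_{i:\,r_i^{(k)}\ne0}H_{ii}$, both RGDR($\theta$) and RGDC($\theta$) satisfy*
$$E_{k+1}\le\Big(1-\tau_k\,\frac{\operatorname{tr}H_{U_k}}{\lambda_{\max}(H_{U_k})}\,\varrho\Big)E_k .$$

We need only the following form, which holds for any parameters. Since $\alpha_k\ge1/\lambda_{\max}(H_{U_k})$ and every selected loss is at least $\mu_k^2$,
$$\Delta_k\ge\frac{\operatorname{tr}H_{U_k}}{\lambda_{\max}(H_{U_k})}\,\mu_k^2\ge\mu_k^2\ge\varrho E_k,\qquad \varrho\ge\frac1{n\operatorname{cond}(A)^2}. \tag{2.3}$$

## 3. The worst-case complexities of RGDR and RGDC

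Let $\mathsf{IT}(\theta,\chi,n,\varepsilon)$ be the least $k$ such that RGDC($\theta$) achieves $E_k\le\varepsilon E_0$ for every $A$ with at most $n$ columns and $\operatorname{cond}(A)\le\chi$, every $b$, and every $x^{(0)}$. Put
$$G(\theta,n)=(1+\theta n)\ln\Big(2+\frac n{1+\theta n}\Big).$$
This function increases in both arguments.

**Theorem 3.1.** *Let $n\ge4$, $0\le\theta\le1$ and $0<\varepsilon\le1/2$.*

*(i) If $1<\chi<1+1/\sqrt2$, there are $c_1,c_2>0$, depending only on $\chi$, such that*
$$c_1\,G(\theta,n)\ln(1/\varepsilon)\le\mathsf{IT}(\theta,\chi,n,\varepsilon)\le c_2\,G(\theta,n)\ln(1/\varepsilon).$$

*(ii) If $\chi>1+\sqrt2$, then*
$$\tfrac1{256}\,n\chi^2\ln(1/\varepsilon)\le\mathsf{IT}(\theta,\chi,n,\varepsilon)\le\big\lceil n\chi^2\ln(1/\varepsilon)\big\rceil .$$

The upper bound in (ii) follows from (2.3). The upper bound in (i) is Theorem 3.3 below with $s=N$, because then $s\varrho\ge\chi^{-2}$. The lower bounds are Theorems 3.5 and 3.6.

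### 3.1. Convergence analysis over many steps

When $\theta$ is small, a step can make little progress only if the losses are nearly all equal. Between two such steps the entries of the residual can change sign, but they can hardly change size. The next lemma shows that, for a small condition number, sign changes cannot account for the decrease of the error.

In this subsection $1<\chi<1+1/\sqrt2$, and
$$\kappa=\chi^2<3,\qquad c=\sqrt2(\chi-1)\in(0,1),\qquad \delta=c-c^2\in(0,\tfrac14].$$
For vectors $u,y,z$ of equal length define
$$\Phi(u,y,z)=\|y-z\|^2-(\kappa+1)u^T(y-z)+\kappa\|u\|^2-c\,u^T(y+z).$$

**Lemma 3.2.** *Let $u,y,z,w$ be scalars with $|y|=|z|=a>0$ and $w\ge\max\{a|u|,\,a^2/\kappa\}$. Then $\Phi(u,y,z)\ge-c^2w$.*

*Proof.* By scaling we may assume $y=a=1$. If $z=1$, then
$$\Phi+c^2w\ge\kappa u^2-2cu+c^2/\kappa=(\chi u-c/\chi)^2 .$$
If $z=-1$, then
$$\Phi+c^2w\ge4-2(\kappa+1)u+\kappa u^2+c^2u=(2-\chi u)^2 . \qquad\square$$

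The hypothesis of the following theorem is a restricted isometry condition in the sense of Candès and Tao [4]. For RGDC it holds with $s=n$ whenever $\operatorname{cond}(A)\le\chi$.

**Theorem 3.3.** *Let $1<\chi<1+1/\sqrt2$ and $s\in[N]$. Suppose that, for some $\ell>0$, every $H_S$ with $|S|\le s$ has its spectrum in $[\ell,\chi^2\ell]$. Let $\theta_k\le\theta$ for all $k$, and put $\Gamma=1+\theta N$. There are $C,\gamma>0$, depending only on $\chi$, such that RGDR and RGDC satisfy*
$$E_{k+M}\le e^{-\gamma s\varrho}E_k\quad(k\ge0),\qquad M=\big\lceil C\,\Gamma\ln(2+s/\Gamma)\big\rceil .$$

*Proof.* Scaling $H$ changes neither the residuals nor the ratios of errors, so assume $\ell=1$. Then $1\le H_{ii}<3$. Splitting a set $S$ into parts of size at most $s$ gives $\lambda_{\max}(H_S)\le\kappa\lceil|S|/s\rceil$. Hence, by (2.3),
$$\lambda_{\max}(H)\le6N/s,\qquad \Delta_k\ge\tfrac16\mu_k^2\min\{|U_k|,s\}. \tag{3.1}$$

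The numbers $(r_i^{(k)})^2-\mu_k^2H_{ii}$ sum to zero. For $i\in U_k$ they are at most $(r_i^{(k)})^2$. For $i\notin U_k$ they are at most $\theta H_{ii}\max_j\psi_j^{(k)}\le3\theta\|\eta^{(k)}\|^2$. If $|U_k|\le s$, then $\alpha_k\ge1/\kappa$, and so
$$F_k:=\sum_i\big|(r_i^{(k)})^2-\mu_k^2H_{ii}\big|\le2(1+3\theta N)\|\eta^{(k)}\|^2\le18\,\Gamma\Delta_k . \tag{3.2}$$

Set $\xi=\delta/750$ and $\gamma=(\xi/47)^2$. Call step $k$ *slow* if $0<\Gamma\Delta_k\le\gamma s\mu_k^2$. Consider a slow step, renumber it as step $0$, and write $\mu=\mu_0$. Let $K\ge1$ be the largest integer with
$$E_0-E_K\le\gamma s\mu^2 .$$
It exists because $E_k\to0$, while $E_0\ge\|r^{(0)}\|^2/\lambda_{\max}(H)\ge s\mu^2/6$. We bound $K$ in three steps.

*Step 1: the mean is almost constant.* We claim that
$$\sum_{j<k}|U_j|\le24\gamma s<s\quad\text{and}\quad|\mu_k-\mu|\le\xi\mu\qquad(0\le k\le K). \tag{3.3}$$
Let $k\ge1$ and assume the claim for smaller indices. Then $\mu_j\ge\mu/2$ for $j<k$, so (3.1) gives $\sum_{j<k}\min\{|U_j|,s\}\le24\gamma s<s$. This proves the first inequality.

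The vector $u=\sum_{j<k}\alpha_j\eta^{(j)}$ is supported on $S=\bigcup_{j<k}U_j$. It satisfies $Hu=r^{(0)}-r^{(k)}$ and $\|u\|^2\le u^THu$. From $0\le E_0-E_k=2u^Tr^{(0)}-u^THu$ and (3.2) we obtain
$$u^THu\le4\|r_S^{(0)}\|^2\le4\big(3\mu^2|S|+F_0\big)\le360\gamma s\mu^2 .$$
Therefore $|\mu_k-\mu|^2\le\|Hu\|^2/\operatorname{tr}H\le2160\gamma\mu^2\le\xi^2\mu^2$, which proves (3.3).

*Step 2: two end steps control all the progress between them.* With $C_0=10^5/\delta^2$, we claim that
$$E_p-E_q\le C_0\Gamma(\Delta_p+\Delta_q)\qquad(0\le p<q<K). \tag{3.4}$$
Put $W=E_p-E_q$ and $S=\bigcup_{p\le k<q}U_k$. Let $u,y,z$ be the restrictions to $S$ of $\sum_{p\le k<q}\alpha_k\eta^{(k)}$, $r^{(p)}$ and $r^{(q)}$. Then $H_Su=y-z$ and $W=u^T(y+z)$. The matrix $(H_S-I)(H_S-\kappa I)$ is negative semidefinite, as in the usual proof of Kantorovich's inequality. Hence
$$\Phi(u,y,z)\le-cW. \tag{3.5}$$

For $i\in S$ put
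$$a_i=(1-\xi)\mu\sqrt{H_{ii}},\qquad w_i=\sum_{p\le k<q}\alpha_k(\eta_i^{(k)})^2 ,$$
so that $\sum_iw_i=W$. Whenever $i\in U_k$, we have $|\eta_i^{(k)}|\ge a_i$ and $\alpha_k\ge1/\kappa$. Consequently $w_i\ge\max\{a_i|u_i|,a_i^2/\kappa\}$, and in particular $\|a\|\le\sqrt{3W}$.

Let $\bar y_i$ and $\bar z_i$ have modulus $a_i$ and the signs of $y_i$ and $z_i$, with zero counted as positive. Summing Lemma 3.2 over $S$ gives
$$\Phi(u,\bar y,\bar z)\ge-c^2W. \tag{3.6}$$
Let $e=\|y-\bar y\|+\|z-\bar z\|$. Then $\|u\|\le\|y-z\|\le2\sqrt{3W}+e$. Subtracting (3.5) from (3.6) and using $\kappa+1+c<5$, we get
$$\delta W\le e\big(4\sqrt{3W}+e\big)+5e\big(2\sqrt{3W}+e\big)\le25e\sqrt W+6e^2 .$$
Thus $e\ge\delta\sqrt W/26$.

On the other hand, $(t-t')^2\le|t^2-t'^2|$ for $t,t'\ge0$. Together with (3.3) this yields
$$e\le\sqrt{F_p}+\sqrt{F_q}+8\xi\|a\|\le\sqrt{F_p}+\sqrt{F_q}+\delta\sqrt W/52 .$$
It follows that $W\le2\cdot52^2\delta^{-2}(F_p+F_q)$, and (3.2) proves (3.4).

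*Step 3: the progress grows geometrically.* We iterate (3.4) in the manner of Widman's hole-filling argument [15]. Put $t=\lfloor(K-1)/2\rfloor$ and
$$Q_j=\Gamma\mu^2+\sum_{|k-t|\le j}\Delta_k\qquad(0\le j\le t).$$
By (3.4) and $\Delta_k\ge\mu_k^2\ge\mu^2/4$, for $1\le j\le t$ we have
$$Q_j-Q_{j-1}=\Delta_{t-j}+\Delta_{t+j}\ge\max\Big\{\frac{Q_{j-1}-\Gamma\mu^2}{C_0\Gamma},\ \frac{\mu^2}2\Big\}\ge\frac{Q_{j-1}}{2C_0\Gamma}.$$
Since $Q_t/Q_0\le1+s/\Gamma$, we get $t\le4C_0\Gamma\ln(1+s/\Gamma)$. Moreover $K+1\le2t+3$, and
$$E_{K+1}<E_0-\gamma s\mu^2\le e^{-\gamma s\varrho}E_0 .$$

Finally, start from an arbitrary index $k$. If one of the next $\lceil\Gamma\rceil$ steps is slow, apply the preceding bound from that step. Otherwise each of these steps multiplies the error by at most $1-\gamma s\varrho/\Gamma$. In both cases the assertion follows. $\square$

### 3.2. Lower bounds for RGDR and RGDC

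It is convenient to construct examples for the *plain iteration*. This is (2.1)–(2.2) with the losses replaced by $(r_i^{(k)})^2$ and with $\mu_k^2$ replaced by their arithmetic mean.

**Lemma 3.4.** *Let $\widehat H$ and $H'$ be positive semidefinite, and suppose that $\widehat H+H'$ has a constant positive diagonal. Then*
$$H=\frac12\begin{pmatrix}\widehat H+H'&\widehat H-H'\\ \widehat H-H'&\widehat H+H'\end{pmatrix}$$
*is orthogonally similar to $\widehat H\oplus H'$. The iteration (2.1)–(2.2) for $H$, started from $(r,r)$, has the same ratios $E_k/E_0$ as the plain iteration for $\widehat H$, started from $r\in\mathcal R(\widehat H)$. If $\widehat H$ is positive definite, $H'$ can be chosen so that $H$ and $\widehat H$ have the same extreme eigenvalues.*

*Proof.* The matrix $H$ maps $(v,v)$ to $(\widehat Hv,\widehat Hv)$ and $(v,-v)$ to $(H'v,-H'v)$. Its diagonal is constant, so (2.1) selects both copies of the indices selected by the plain rule, and the step sizes agree. For the last assertion take $H'=(\lambda_{\max}(\widehat H)+\lambda_{\min}(\widehat H))I-\widehat H$. $\square$

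**Theorem 3.5.** *For every $\chi>1$ there is $c_1>0$ with the following property. Given $n\ge4$ and $\theta\in[0,1]$, there is a square matrix $A$ of order at most $n$, with equal row and column norms and $\operatorname{cond}(A)\le\chi$, on which RGDR($\theta$) and RGDC($\theta$), with suitable right-hand sides, need at least $c_1G(\theta,n)\ln(1/\varepsilon)$ steps to reach $E_k\le\varepsilon E_0$, for every $0<\varepsilon\le1/2$.*

*Proof.* Fix $0<\rho\le1/100$ with $(1+6\rho)/(1-6\rho)\le\chi^2$, and let $d=\lfloor n/4\rfloor$.

We use a partition of $[d]$ into groups $S_1,\dots,S_{T+1}$, with sizes $g_j$ and indicator vectors $\mathbf 1_j$. Put $Z_j=g_1+\dots+g_j$ and $Z_0=0$. We also use nonnegative vectors $v_j$ supported on $S_j$, with $v_{T+1}=0$. They are required to have two properties.

**(a)** We have $Z_T\le\rho^2d$ and $\|v_1\|_\infty\le\rho$. For $j\le T$,
$$\|v_{j+1}\|^2\le\rho^2g_j,\qquad v_{j+1}^T(\mathbf 1_{j+1}+v_{j+1})\le\tfrac23g_j .$$

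**(b)** Let $j\le T$. Suppose that a vector equals $\mathbf 1_j+v_j$ on $S_j$, equals $1$ on the later groups, and has entries of modulus at most $1$ on the earlier groups. Then its plain threshold is greater than $1$ and is at most every loss in $S_j$.

We first turn such data into a cycle of length $T+1$, and then choose the data.

*Step 1: the matrix.* Starting from $\lambda_{T+1}=1$, define backwards
$$f_j=\lambda_j(\mathbf 1_j+v_j),\quad u_j=\sum_{i\ge j}f_i,\quad \delta_j=\frac{\lambda_{j+1}v_{j+1}^Tf_{j+1}}{\mathbf 1^Tu_{j+1}},\quad \lambda_j=\lambda_{j+1}+\delta_j .$$
Since $\mathbf 1^Tu_{j+1}\ge(1-\rho^2)d$, property (a) and backward induction give $0\le\delta_j\le g_j/d$ and $1\le\lambda_j\le1+\rho^2$. Put
$$y_j=\delta_j\sum_{i>j}\mathbf 1_i-\lambda_{j+1}v_{j+1},\qquad B=\sum_{j\le T}\frac{y_j\mathbf 1_j^T}{\mathbf 1^Tf_j},\qquad H_0=I+B+B^T .$$
By disjointness of supports, the part of $B$ formed from the vectors $v_{j+1}$ has norm at most $\max_j\|v_{j+1}\|/\sqrt{g_j}\le\rho$. The other part has squared Frobenius norm at most $\sum_{j\le T}\delta_j^2d/g_j\le\rho^2$. Hence $\|B\|\le2\rho$.

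We now compute $p_j:=H_0u_j$. Since $Bf_i=y_i$ for $i\le T$ and $Bf_{T+1}=0$, telescoping gives
$$(I+B)u_j=f_j+\lambda_j\sum_{i>j}\mathbf 1_i .$$
The choice of $\delta_i$ gives $y_i^Tu_j=y_i^Tu_{i+1}=0$ for $i\ge j-1$. For $i\le j-2$ it gives
$$0\le y_i^Tu_j=\delta_i\mathbf 1^Tu_j\le\delta_i\mathbf 1^Tu_{i+1}\le\tfrac23\lambda_{i+1}^2g_i .$$
Thus $p_j$ equals $f_j$ on $S_j$, equals $\lambda_j$ on the later groups, and has entries in $[0,0.7]$ on the earlier groups.

Let $\Lambda$ be the diagonal matrix with $\Lambda u_1=p_1$. Its diagonal entries lie in $(0,1+\rho^2]$. Set
$$\widehat H=(H_0+\rho\Lambda)\oplus(H_0-\rho\Lambda).$$
Then $\|\widehat H-I\|\le6\rho$. By Lemma 3.4 it suffices to analyze the plain iteration for $\widehat H$.

*Step 2: the cycle.* Start from $(p_1,p_1)$. Let $q_j=\Lambda(u_1-u_j)$, which equals $p_1$ on the groups before $S_j$ and zero elsewhere. We claim that
$$r^{(j-1)}=(p_j-\rho q_j,\ p_j+\rho q_j)\qquad(1\le j\le T+1).$$
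The entries of this vector on the earlier groups have modulus at most $3/4$. Its two halves have the same largest loss, so its threshold is the average of their thresholds. For $j\le T$, property (b), applied after division by $\lambda_j$, shows that exactly the two copies of $S_j$ are selected. The same holds for $j=T+1$, when the threshold lies in $[1-\rho^2,1]$.

Hence $\eta=(f_j,f_j)$. Since $f_j^TBf_j=0$, the step size is $1$. This proves the claim by induction and gives $r^{(T+1)}=\rho(-p_1,p_1)$.

Changing the sign of the first half commutes with the iteration. Therefore $E_{k+T+1}=\rho^2E_k$ for all $k$. For $k\le T$, the entries on $S_{T+1}$ are at least $1$, so
$$\frac{E_k}{E_0}\ge\frac{1-6\rho}{1+6\rho}\cdot\frac{1-\rho^2}{(1+\rho^2)^2(1+\rho)^2}>\frac12 .$$
Suppose that $E_k\le\varepsilon E_0$, and let $i=\lfloor k/(T+1)\rfloor$. Then $\rho^{2i}/2<\varepsilon\le1/2$, so $i\ge1$ and $(\rho^2/2)^i<\varepsilon$. Thus
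$$k\ge(T+1)\ln(1/\varepsilon)\big/\ln(2/\rho^2).$$

*Step 3: the groups.* It remains to achieve $T+1\ge c'G(\theta,n)$ with $c'>0$ depending only on $\rho$. Put
$$L=\lceil\rho^{-2}\rceil,\qquad h=\frac1{2(L-1)}\le\rho^2,\qquad R=\lfloor h^2\theta d/2\rfloor .$$

Suppose first that $R=0$. Then $\theta n\le16/h^2$, so $G(\theta,n)=O(\ln n)$. For $j\le T$ take $g_j=L^{j-1}$ and $v_j=h\mathbf 1_j$, where $T\ge0$ is maximal subject to $Z_T\le\rho^2d$. Property (a) follows from $h^2L\le\rho^2$ and $h(1+h)L\le2/3$. In (b) the mean exceeds $1$, because $Z_{j-1}<2hg_j$, and every loss in $S_j$ is maximal. Finally, $L^{T+1}>\rho^2d$ and $T+1\ge1$ give the required bound.

Suppose now that $R\ge1$. Take $T=R\lfloor\log_2(2/(h\theta))\rfloor$, and for $j\le T$ put
$$g_j=2^{\lfloor(j-1)/R\rfloor},\qquad t_j=\frac{(1-\theta)Z_{j-1}}{\theta d}.$$
Then $Z_T\le hd$. Also $Z_{j-1}\le2Rg_j$, so $t_j\le h^2g_j$. Let $v_j$ equal $h$ on $S_j$, except for one entry, which equals $\sqrt{(1+h)^2+t_j}-1$. Then
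$$\|v_j\|^2\le2h^2g_j,\qquad v_j^T(\mathbf 1_j+v_j)\le\|\mathbf 1_j+v_j\|^2-g_j\le3hg_j .$$
Since $t_1=0$ and $g_{j+1}\le2g_j$ for $j<T$, property (a) holds.

In (b) the mean $\bar\mu^2$ lies in $[1-Z_{j-1}/d,\ 1+g_j/d]$, and the threshold is
$$\theta(1+h)^2+(1-\theta)\big(\bar\mu^2+Z_{j-1}/d\big).$$
The last bracket lies in $[1,1+h]$. Hence the threshold lies in $(1,(1+h)^2]$, which proves (b). Finally, $T\ge\frac14h^2\theta d\log_2(1/(h\theta))$, whereas $G(\theta,n)\le2\theta n\ln(3/\theta)$. $\square$

For a larger condition number, the sign changes excluded by Lemma 3.2 do occur. The next construction uses the classical two-step zigzag of steepest descent [1], and forces one of its two steps to be carried out block by block.

**Theorem 3.6.** *Let $\chi>1+\sqrt2$ and $n\ge4$. There is a square matrix $A$ of order at most $n$, with equal row and column norms and $\operatorname{cond}(A)\le\chi$, such that, for suitable right-hand sides, the iterates of RGDR and RGDC do not depend on the parameters $\theta_k\in[0,1]$ and satisfy*
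$$E_k\ge\exp\big(-256k/(n\chi^2)\big)E_0>0\qquad(k\ge0).$$

*Proof.* Put $d=\lfloor n/4\rfloor$ and $a=1+16/(\chi+\chi^{-1})^2$. Then $1<a<3$. Let $p=(1,1)^T$ and $q=(-1,1)^T$, and let $\beta_j=(1+\zeta(2d)^{-j})^{1/2}$ with $\zeta>0$. Define symmetric $2\times2$ matrices by
$$H_jp=\beta_j^2p-\beta_jq,\qquad H_jq=-\beta_jp+aq\qquad(j\in[d]),$$
and let $\widehat H=\bigoplus_jH_j$.

At $\zeta=0$ the blocks coincide and are positive definite. Their squared trace divided by their determinant is $(a+1)^2/(a-1)<(\chi+\chi^{-1})^2$. Hence the ratio of the extreme eigenvalues of $\widehat H$ is less than $\chi^2$ when $\zeta$ is small.

Start the plain iteration from $(\beta_1p,\dots,\beta_dp)$. At the residual
$$(q,\dots,q,\beta_jp,\dots,\beta_dp),$$
the mean loss is at least $1+\zeta(2d)^{-j}/d$. This exceeds every loss outside block $j$, and both losses in block $j$ are maximal. Every parameter therefore selects exactly block $j$. The step size is $\beta_j^{-2}$, the block becomes $q$, and the error decreases by $2$.

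After $d$ steps all losses are equal, and every index is selected. The step size is then $1/a$, and the new residual is $r^{(0)}/a$. Thus $E_{k+d+1}=a^{-2}E_k$ for all $k$.

Since $E_0=2da/(a-1)$, convexity gives
$$E_k/E_0=1-(1-1/a)k/d\ge a^{-k/d}\qquad(0\le k\le d).$$
Hence $E_k\ge a^{-2k/d}E_0$ for all $k$. Now use $\ln a\le16/\chi^2$, $d\ge n/8$ and Lemma 3.4. $\square$

For the row method on tall matrices, a small condition number gives no protection at all.

**Theorem 3.7.** *For every $\chi>1$ there is an integer $K$ with the following property. For every $d\ge1$ there is a consistent system with $m=2Kd$, $n=(K+1)d$, equal row norms and $\operatorname{cond}(A)\le\chi$, on which RGDR has $E_d>E_0/2$ for every choice of parameters.*

*Proof.* Let $\beta_j=(1+\zeta(Kd)^{-j})^{1/2}$ with $\zeta>0$. In $\mathbb R^K$ put
$$p_j=(\beta_j,\beta_j,1,\dots,1)^T,\qquad q=(-1,1,\dots,1)^T,\qquad z_j=p_j-q .$$
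Let $H_j$ be the multiple of $z_jz_j^T/\|z_j\|^2+qq^T/K$ whose first diagonal entry is $1$. Put $\widehat H=\bigoplus_{j\le d}H_j$, and let $H'$ be diagonal with entries $1-\widehat H_{ii}$.

We have $z_j^Tq=-2$ and $\|z_j\|\ge2$. As $K\to\infty$ and $\zeta\to0$, the two nonzero eigenvalues of $H_j$ therefore tend to $1$, and its other $K-1$ diagonal entries tend to $0$. These limits are uniform in $j$ and $d$. For large $K$ and small $\zeta$, Lemma 3.4 thus gives a matrix $H$ of order $2Kd$ and rank $2d+(K-1)d$, whose nonzero eigenvalues are as close to $1$ as we wish.

Start the plain iteration from $(p_1,\dots,p_d)\in\mathcal R(\widehat H)$. As in the preceding proof, at $(q,\dots,q,p_j,\dots,p_d)$ every parameter selects exactly the first two indices of block $j$. The selected vector is orthogonal to $q$, so the block moves along $z_j$. By the orthogonality in (2.2), it moves to $q$.

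After $d$ steps the squared norm of the residual has therefore decreased by a factor of at most $1+\zeta$. Since all nonzero eigenvalues are close to $1$, we obtain $E_d>E_0/2$. $\square$

**Remark 3.8.** In the range of Theorem 3.1(i), the smallest possible order is $\ln n$ iterations per digit, and it is attained exactly when $\theta=O(1/n)$. For every fixed $\theta>0$ and every fixed $\chi>1$, Theorem 3.5 and (2.3) give the exact order $n$. This includes FDBK and FBCD. All our examples have equal row norms, and the square ones also have equal column norms, so normalization does not remove them. Theorems 3.5 and 3.6 with $\theta=0$ also apply to the momentum-free method of [14].

**Remark 3.9.** The mean is a borderline threshold. A threshold $(1-\omega)\mu_k^2$ with $0<\omega<1$ lies outside the family (2.1). It immediately gives $\|\eta^{(k)}\|^2\ge\omega\|r^{(k)}\|^2$, which is Dörfler's bulk condition [8], and hence $E_{k+1}\le(1-\omega/\chi^2)E_k$. Theorem 3.1 describes what remains of this elementary bound at $\omega=0$.

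## 4. Examples

The gaps between the losses in Theorem 3.6 are exponentially small. The first example shows that long stagnation does not require such gaps.

**Example 4.1.** Fix an integer $l\ge4$. In $\mathbb R^{2l+1}$ let $g$ be the indicator vector of the last $l+1$ positions, and put
$$\sigma=2g-\mathbf 1,\qquad t=\sigma-\frac g{l+1},\qquad\beta=1+\frac1{2l+1}.$$
Then $t\perp\mathbf 1$. Let $D$ be the symmetric matrix with $D\mathbf 1=\mathbf 1-t/\beta$ and $t^TDt=3\|t\|^2$ that acts as $2I$ on $\{\mathbf 1,t\}^\perp$. Let $\widehat H$ be symmetric and block tridiagonal, with $d$ diagonal blocks $D$ and subdiagonal blocks
$$-\frac{\mathbf 1g^T}{\beta(l+1)(2l+1)} .$$
Since $\|t\|\le\|\mathbf 1\|$, we have $\|D-2I\|\le\sqrt2$ and $\|\widehat H-2I\|\le\sqrt2+2/l$. For large $l$, Lemma 3.4 therefore gives a matrix $A$ whose condition number is below any prescribed $\chi>1+\sqrt2$.

Start the plain iteration from $(\beta\mathbf 1,\mathbf 1,\dots,\mathbf 1)$. The residual moves through the states
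$$(\sigma,\dots,\sigma,\ t,\ \beta\mathbf 1,\ \mathbf 1,\dots,\mathbf 1).$$
Indeed, the squared norm of each state exceeds its number of entries by at least $1/(l+1)+1/(2l+1)$. Every parameter therefore selects exactly the block $\beta\mathbf 1$. The step size is $1$, and the step advances the pattern by one block.

Each step decreases the error by at most $2(2l+1)$, while $E_0\ge d(2l+1)/4$. Halving the error thus takes at least $d/16$ steps. For fixed $l$, the mean exceeds every unselected loss by at least a constant times $1/d$.

**Example 4.2.** The test matrices in [16] either have condition number $1.25$, or are Gaussian with $n=300$ and $m\ge5000$. The typical condition number of the latter is about $(\sqrt m+\sqrt n)/(\sqrt m-\sqrt n)\le1.65$. Both values lie below $1+1/\sqrt2\approx1.707$.

Theorem 3.3 also covers RGDR on Gaussian matrices. For $s\le n$, the singular values of an $s\times n$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [7, Theorem II.13]. Take $t=\sqrt n/10$ and $s=\lfloor c_3n/\ln(em/n)\rfloor$, with a small absolute constant $c_3$. A union bound over at most $(em/s)^s$ sets of rows verifies the hypothesis with $\chi=3/2$, with probability at least $1-2e^{-n/400}$.

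For $m\ge2n$, the same inequality bounds $\operatorname{cond}(A)$ by an absolute constant. Hence, outside an event of probability exponentially small in $n$, RGDR(0) needs $O(\ln n\,\ln(m/n))$ iterations per digit, simultaneously for all consistent right-hand sides and initial vectors. If $s=0$, this already follows from (2.3).

## 5. Conclusions

For well-conditioned matrices we have determined, up to constants, how the worst-case iteration count of RGDC depends on the relaxation parameter. The endpoint $\theta=0$ is optimal up to a constant factor, and it improves the previous guarantee by a factor of order $n/\ln n$. Above condition number $1+\sqrt2$ this advantage disappears, and a single system defeats all parameter sequences. The row method can stagnate for all parameters even on tall matrices with condition number arbitrarily close to one.

These results count iterations rather than arithmetic operations, and the constants in Theorem 3.3 are too large to predict practical counts. We have not determined the complexity for $1+1/\sqrt2\le\chi\le1+\sqrt2$ when $\theta$ is zero or tends to zero with $n$. In particular, it remains open whether the change from logarithmic to linear growth occurs at a single critical condition number.

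## References

[1] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Ann. Inst. Statist. Math.*, 11 (1959), 1–16.

[2] Z.-Z. Bai and W.-T. Wu, On greedy randomized Kaczmarz method for solving large sparse linear systems, *SIAM J. Sci. Comput.*, 40 (2018), A592–A606.

[3] Z.-Z. Bai and W.-T. Wu, On relaxed greedy randomized Kaczmarz methods for solving large sparse linear systems, *Appl. Math. Lett.*, 83 (2018), 21–26.

[4] E. J. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inform. Theory*, 51 (2005), 4203–4215.

[5] J.-Q. Chen and Z.-D. Huang, On a fast deterministic block Kaczmarz method for solving large-scale linear systems, *Numer. Algorithms*, 89 (2022), 1007–1029.

[6] J.-Q. Chen and Z.-D. Huang, A fast block coordinate descent method for solving linear least-squares problems, *East Asian J. Appl. Math.*, 12 (2022), 406–420.

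[7] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001, 317–366.

[8] W. Dörfler, A convergent adaptive algorithm for Poisson's equation, *SIAM J. Numer. Anal.*, 33 (1996), 1106–1124.

[9] R. M. Gower, D. Molitor, J. Moorman and D. Needell, On adaptive sketch-and-project for solving linear systems, *SIAM J. Matrix Anal. Appl.*, 42 (2021), 954–989.

[10] D. Leventhal and A. S. Lewis, Randomized methods for linear constraints: convergence rates and conditioning, *Math. Oper. Res.*, 35 (2010), 641–654.

[11] T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, *J. Fourier Anal. Appl.*, 15 (2009), 262–278.

[12] Y. Su, D. Han, Y. Zeng and J. Xie, On the convergence analysis of the greedy randomized Kaczmarz method, arXiv:2307.01988.

[13] R. Sun and Y. Ye, Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, arXiv:1604.07130.

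[14] L.-Z. Tan, M.-Y. Deng, J.-L. Qiu and X.-P. Guo, On the adaptive deterministic block coordinate descent methods with momentum for solving large linear least-squares problems, arXiv:2410.20108.

[15] K.-O. Widman, Hölder continuity of solutions of elliptic systems, *Manuscripta Math.*, 5 (1971), 299–308.

[16] N.-C. Wu, L.-X. Cui and Q. Zuo, On the relaxed greedy deterministic row and column iterative methods, arXiv:2203.15186.

[17] Y. Yaniv, J. D. Moorman, W. Swartworth, T. Tu, D. Landis and D. Needell, Selectable set randomized Kaczmarz, arXiv:2110.04703.

[18] R. Yu and J. Diakonikolas, Tight convergence bounds for the classical Kaczmarz method, arXiv:2609.32034.

[19] J. Zhang and J. Guo, On relaxed greedy randomized coordinate descent methods for solving large linear least-squares problems, *Appl. Numer. Math.*, 157 (2020), 372–384.
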